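# THE BEST MARGIN ATTAINABLE IN n ITERATIONS OF COMPOSED SUBGRADIENT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Composing a convex function with a monotonic function changes the depth of its subgradient projection. We ask which compositions, applied to the exponential loss from the origin, give the best classifier after $n$ iterations. For samples of norm at most one and Euclidean margin at least $\gamma$, where $1/(n+1)<\gamma^2<1$, we find in closed form the best margin that can be guaranteed independently of the number of samples. As the target level tends to zero, this value is approached by iteration-dependent compositions whose step sizes follow a damped sine wave. In dimension at least $2n+2$, it is also the exact minimax margin of all deterministic methods that make $n$ requests for a worst classified sample. Consequently, a fraction $1-\varepsilon$ of $\gamma$ costs $(1+o(1))\pi^2(1-\gamma^2)/(8\gamma^2\varepsilon)$ iterations as $\varepsilon\to0$. For a sufficiently low target level, one fixed composition that does not use $\gamma$ attains this count asymptotically, up to the factor $1/(1-\gamma^2)$.

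***Index Terms***— subgradient projection, monotone approximation operator, boosting, maximum margin, oracle complexity

## 1. INTRODUCTION

Yamagishi and Yamada [1] deepened the subgradient projection relative to a convex function $f$ by passing to $h\circ f$, where $h$ is increasing and zero-crossing and $h\circ f$ remains convex. They ranked such designs $h$ by the progress of a single step toward the level set. They then proposed a logarithmic design for boosting, with generalization performance as part of the motivation. A one-step ranking, however, says little about the classifier that the iteration produces. The monotone approximation property alone bounds the norm of an iterate by twice the least norm in the level set (cf. [2]), and this certifies only about half of the maximum margin. We therefore ask: *which designs give the largest margin after $n$ iterations, and how large is that margin?*

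The order of the answer is known from related algorithms. Let the $m$ samples have norm at most one and margin $\gamma$. The perceptron separates them after about $\gamma^{-2}$ updates [3], and this order is necessary when the data are accessed through one-sided queries [4]. Repeated updates on a worst classified sample approach the maximum margin [5, 6]. Gilbert's algorithm [7] reaches a fraction $1-\varepsilon$ of it in $O(1/(\varepsilon\gamma^2))$ steps, and sparsity arguments match this up to constant factors [8]. On the exponential loss, normalized gradient descent has a margin deficit of order $(\log m)/n$ [9]. Momentum improves the dependence on $n$ to nearly $n^{-2}$, again with a factor $\log m$ [10]. Exact minimax values are known for Lipschitz and for smooth convex minimization [11, 12], and in the Lipschitz case linearly decaying step sizes are optimal [13]. To our knowledge, neither the exact minimax margin nor an optimal method has been determined.

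The goal of this paper is to determine both. Let $1/(n+1)<\gamma^2<1$, and let $\alpha\in(0,\frac{\pi}{2n+2})$ solve $\sum_{j=0}^n\cos2j\alpha=\gamma^{-2}$. The value is
$$
\Gamma_n(\gamma)=\Big(1-\prod_{j=1}^n(1-\tan^2\alpha\,\tan^2j\alpha)\Big)^{1/2},
$$
and the optimal step sizes are proportional to $\cos^k\alpha\,\sin((n-k)\alpha)$. Section 3 proves this for methods that request worst classified samples. Section 4 transfers both bounds to the operators of [1] and constructs an asymptotically efficient fixed design.

Two proof devices come from earlier work. Combining subgradient inequalities with increasing weights is the idea behind the last-iterate analysis in [13]. The lower bound uses the resisting oracle of [14], applied to a triangular family of vectors in the spirit of [11, 12]. The weights, the extremal samples and the fixed design are our contribution.

## 2. PRELIMINARIES

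Let $a_1,\dots,a_m\in\mathbb R^d$ be samples multiplied by their labels, with $\|a_i\|\le1$, and let $K$ be their convex hull. Define
$$
M(w):=\min_i\langle a_i,w\rangle,\qquad \operatorname{mar}(w):=M(w)/\|w\|,\qquad \operatorname{mar}(0):=0.
$$
We assume that the data are separable. The maximum margin is then
$$
\gamma_*:=\max_w\operatorname{mar}(w)=\min_{v\in K}\|v\|>0.
$$
We write $\mathcal A_\gamma$ for the class of data sets with $\gamma_*\ge\gamma$.

For a target level $\rho\in(0,1)$, put
$$
f(w):=\sum_{i=1}^me^{-\langle a_i,w\rangle}-\rho,\qquad F(w):=-\log\Big(\frac1m\sum_{i=1}^me^{-\langle a_i,w\rangle}\Big),\qquad \ell:=\log\frac m\rho .
$$
Then $f(w)\le0$ if and only if $F(w)\ge\ell$, and
$$
M\le F\le M+\log m. \tag{1}
$$
Both $U=M$ and $U=F$ satisfy the following condition, which is preserved under $U\mapsto U(\tau\,\cdot)/\tau$ for $\tau>0$.

**(A)** $U:\mathbb R^d\to\mathbb R$ is concave, $U(0)=0$, and every supergradient of $U$ lies in $K$.

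Let $H_f$ be the set of twice differentiable functions $h:(-\rho,\infty)\to\mathbb R$ such that $h(0)=0$, $h'>0$ and $h\circ f$ is convex.

**Fact 1** ([1, Proposition 1]). *For $h\in H_f$, the operator*
$$
T_{sp(h\circ f)}(w):=\begin{cases}w-\dfrac{h(f(w))}{h'(f(w))}\dfrac{f'(w)}{\|f'(w)\|^2}&\text{if }f(w)>0,\\[2mm] w&\text{otherwise}\end{cases}
$$
*fixes the points of $\{f\le0\}$ and moves every other point strictly closer to each of them.*

Let $\chi$ be twice differentiable and convex, with $\chi'<0$ and $\chi(\ell)=0$. Then $h(r):=\chi(\log\frac{m}{r+\rho})$ belongs to $H_f$, because $h\circ f=\chi\circ F$. Whenever $F(w)<\ell$,
$$
T_{sp(h\circ f)}(w)=w+\frac{\chi(F(w))}{-\chi'(F(w))}\,\frac{F'(w)}{\|F'(w)\|^2}. \tag{2}
$$
We call the ratio $-\chi/\chi'$ the *depth*. The logarithmic design $h_E$ of [1] corresponds to $\chi(t)=\ell-t$.

## 3. DESIGN OF OPTIMAL STEP SIZES FOR THE MARGIN

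### 3.1. Key observation for proposed design

Let $U$ satisfy (A), and consider
$$
w_0=0,\qquad w_{k+1}=w_k+\eta_kg_k, \tag{3}
$$
where $\eta_k\ge0$ and $g_k$ is a supergradient of $U$ at $w_k$. Write $U_k:=U(w_k)$.

**Proposition 1.** *If $0\le\nu_0\le\dots\le\nu_{k-1}$, then*
$$
\Big\langle g_k,\sum_{j<k}\nu_j\eta_jg_j\Big\rangle\le\sum_{j<k}\nu_j(U_{j+1}-U_j).
$$
*In particular, $\langle g_k,w_k\rangle\le U_k$.*

*Proof.* Put $\nu_{-1}=0$. The vector paired with $g_k$ equals $\sum_{j<k}(\nu_j-\nu_{j-1})(w_k-w_j)$. The right-hand side equals $\sum_{j<k}(\nu_j-\nu_{j-1})(U_k-U_j)$. Concavity gives $\langle g_k,w_k-w_j\rangle\le U_k-U_j$ for each $j$. ∎

We obtain suitable weights from a plane polygon. Fix $n\ge1$ and $\alpha\in(0,\frac\pi{2N}]$, where $N:=n+1$, and let $c:=\cos\alpha$. Define
$$
(Y_k,G_k):=c^k\big(\cos(N-k)\alpha,\ \sin(N-k)\alpha\big),\qquad 0\le k\le N.
$$
Each vertex is the projection of the preceding one onto a ray turned by the angle $\alpha$. For $0\le k\le n$, the addition formulas give
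$$
\begin{aligned}
s_k&:=Y_{k+1}-Y_k=c^k\sin\alpha\,\sin(n-k)\alpha,\\
p_k&:=G_k-G_{k+1}=c^k\sin\alpha\,\cos(n-k)\alpha .
\end{aligned}\tag{4}
$$
Thus $s_k\ge0$, $p_k>0$, $s_n=0$ and $G_N=0$. Moreover,
$$
\sum_{k=0}^n(s_k^2+p_k^2)=1-c^{2N}. \tag{5}
$$

### 3.2. Proposed step sizes

Define
$$
D_n(\alpha,\gamma):=1-\frac{1-\gamma^2\sin^2N\alpha}{\cos^{2N}\alpha}. \tag{6}
$$

**Theorem 1.** *Let the data belong to $\mathcal A_\gamma$, let $U$ satisfy (A), and suppose $D_n(\alpha,\gamma)\ge0$. For any $\tau>0$, the iteration (3) with $\eta_k=\tau s_k$ satisfies*
$$
U(w_n)\ge\sqrt{D_n(\alpha,\gamma)}\;\|w_n\|.
$$

*Proof.* Replacing $U$ by $U(\tau\,\cdot)/\tau$, we may assume $\tau=1$. For $j<n$, put
$$
\nu_j:=p_j/s_j=\cot(n-j)\alpha=Y_{j+1}/G_{j+1}.
$$
These weights are positive and increasing. Let $v:=\sum_{k=0}^np_kg_k$. Expand $\|v\|^2$ and $\|w_n\|^2$, and apply $\|g_k\|\le1$ and Proposition 1. Since $\sum_{k>j}p_k=G_{j+1}$ and $\sum_{k>j}s_k=Y_N-Y_{j+1}$, we obtain
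$$
\begin{aligned}
\|v\|^2&\le\sum_{k=0}^np_k^2+2\sum_{j<n}\nu_jG_{j+1}(U_{j+1}-U_j),\\
\|w_n\|^2&\le\sum_{k=0}^ns_k^2+2\sum_{j<n}(Y_N-Y_{j+1})(U_{j+1}-U_j).
\end{aligned}
$$
Now $\nu_jG_{j+1}=Y_{j+1}$ and $Y_N=c^N$, so the sum of the two bounds telescopes. By (5),
$$
\|v\|^2+\|w_n\|^2\le1-c^{2N}+2c^NU_n .
$$
Since $v/G_0\in K$, we have $\|v\|\ge\gamma\sin N\alpha$. Therefore
$$
2c^NU_n\ge\|w_n\|^2+c^{2N}D_n(\alpha,\gamma)\ge2c^N\sqrt{D_n(\alpha,\gamma)}\,\|w_n\|.\qquad∎
$$

The next proposition selects the angle.

**Proposition 2.** *Let $1/N<\gamma^2<1$.*

1. *There is a unique $\alpha\in(0,\frac\pi{2N})$ such that*
$$
\sum_{j=0}^n\cos2j\alpha=\frac{\sin N\alpha\,\cos n\alpha}{\sin\alpha}=\frac1{\gamma^2}. \tag{7}
$$
2. *For this $\alpha$, the number $\Gamma_n(\gamma)^2:=D_n(\alpha,\gamma)$ satisfies*
$$
\Gamma_n(\gamma)^2=1-\prod_{j=1}^n(1-\tan^2\alpha\,\tan^2j\alpha)\in(0,\gamma^2). \tag{8}
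$$
3. *With an absolute constant in the error term,*
$$
\Gamma_n(\gamma)^2=\gamma^2-\frac{\pi^2(1-\gamma^2)}{4N}+O\Big(\frac1{N^2\gamma^2}\Big). \tag{9}
$$

*Proof.* 1. The first equality in (7) is the usual formula for a sum of cosines. The sum decreases strictly from $N$ to $1$ on $[0,\frac\pi{2N}]$.

2. By (7), $1-\gamma^2\sin^2N\alpha=c\cos N\alpha/\cos n\alpha$. Hence
$$
1-D_n(\alpha,\gamma)=\frac{\cos N\alpha}{c^{2n+1}\cos n\alpha}.
$$
The product in (8) telescopes to the same value, because
$$
1\mp\tan\alpha\,\tan j\alpha=\frac{\cos(j\pm1)\alpha}{c\,\cos j\alpha}. \tag{10}
$$
Every factor of the product lies in $(0,1)$, so $D_n(\alpha,\gamma)>0$. The bound $D_n(\alpha,\gamma)<\gamma^2$ is immediate from (6).

3. Since $\sin N\alpha\ge\frac{2N}\pi\sin\alpha$, equation (7) gives $\cos N\alpha<\cos n\alpha\le\pi/(2N\gamma^2)$. Thus $N\alpha=\frac\pi2-O(1/(N\gamma^2))$, and
$$
\gamma^2\sin^2N\alpha=\gamma^2+O\Big(\frac1{N^2\gamma^2}\Big),\qquad
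c^{-2N}=1+\frac{\pi^2}{4N}+O\Big(\frac1{N^2\gamma^2}\Big).
$$
Substitute these estimates into (6). ∎

**Remark 1.**

1. As $N\gamma^2\downarrow1$, we have $\alpha\to0$, and the optimal steps become proportional to $n-k$. This is the linear decay of [13].
2. The choice $\alpha=\frac\pi{2N}$ does not use $\gamma$. Its steps are proportional to $\cos^k\alpha\,\cos(k+1)\alpha$, a slightly damped quarter wave. The resulting guarantee $D_n=1-(1-\gamma^2)\cos^{-2N}\alpha$ also has the expansion (9).

### 3.3. Optimality among all deterministic methods

**Proposition 3.** *Let $1/N<\gamma^2<1$, let $\alpha$ solve (7), and let $e_0,\dots,e_n$ be orthonormal. Define*
$$
t_k:=\tan\alpha\,\tan(n-k)\alpha,\qquad \zeta_0:=1,\qquad\zeta_{k+1}:=\zeta_k\sqrt{1-t_k^2},
$$
$$
z_k:=\sum_{j<k}t_j\zeta_je_j,\qquad a_k:=z_k+\zeta_ke_k\qquad(0\le k\le n).
$$
*Then $a_0,\dots,a_n$ are unit vectors with maximum margin $\gamma$, and $\|z_n\|=\Gamma_n(\gamma)$. For $j<k$, the inner product $\langle a_j,a_k\rangle$ depends only on $j$.*

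*Proof.* By telescoping, $\|z_k\|^2=1-\zeta_k^2$. Hence $\|a_k\|=1$, and (8) gives $\|z_n\|=\Gamma_n(\gamma)$. For $j<k$,
$$
\langle a_j,a_k\rangle=1-q_j,\qquad\text{where } q_j:=\zeta_j^2(1-t_j).
$$
For $0\le j<n$, equations (10) and (4) give
$$
\frac{q_{j+1}}{q_j}=(1+t_j)(1-t_{j+1})=c^{-2},\qquad
G_{j+1}-p_j=c^j\sin(n-j-1)\alpha=c^{-2}G_{j+2}. \tag{11}
$$
Let $v:=\sum_{k=0}^np_ka_k$. Then
$$
\langle a_j,v\rangle=G_0-\sum_{i<j}q_ip_i-q_jG_{j+1}.
$$
Consecutive values differ by $q_j(G_{j+1}-p_j)-q_{j+1}G_{j+2}$, which vanishes by (11). Their common value is therefore
$$
G_0-q_0G_1=\sin N\alpha-\frac{\cos N\alpha\,\sin n\alpha}{\cos n\alpha}=\frac{\sin\alpha}{\cos n\alpha}=\gamma^2G_0 ,
$$
where the last equality is (7). So $\bar v:=v/G_0$ lies in the convex hull of the samples and has inner product $\gamma^2$ with each of them. It follows that $\|\bar v\|=\gamma=\operatorname{mar}(\bar v)$, and hence $\gamma_*=\gamma$. ∎

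A *worst-sample oracle* answers a query $w$ with a sample that minimizes $\langle a_i,w\rangle$. Ties may be broken in any way.

**Theorem 2.** *Let $1/(n+1)<\gamma^2<1$ and $d\ge2n+2$. Consider all deterministic methods that make $n$ queries to a worst-sample oracle and then output a vector. The largest margin that such a method can guarantee on $\mathcal A_\gamma$ is exactly $\Gamma_n(\gamma)$. It is attained by (3) with $U=M$, $\eta_k=s_k$ and $\alpha$ given by (7).*

*Proof.* A worst sample is a supergradient of $M$, so attainment follows from Theorem 1.

Conversely, let a method query arbitrary points $w_0,\dots,w_{n-1}$ and output $w_n$. We build the samples of Proposition 3 while the method runs. Once $w_k$ is announced, choose a unit vector $e_k$ orthogonal to $w_0,\dots,w_k$ and to $e_0,\dots,e_{k-1}$. This is possible for all $k\le n$ because $d\ge2n+2$.

With these choices, $\langle a_l,w_k\rangle=\langle z_k,w_k\rangle$ for every $l\ge k$. Hence the minimizing sample of least index is among $a_0,\dots,a_k$. These vectors are already determined, so the oracle can return that sample, and its answers are valid for the final data set. Finally,
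$$
M(w_n)\le\langle a_n,w_n\rangle=\langle z_n,w_n\rangle\le\Gamma_n(\gamma)\|w_n\|.\qquad∎
$$

Fix $\gamma\in(0,1)$. By (8) and (9), the least number of queries that guarantees the margin $(1-\varepsilon)\gamma$ is
$$
(1+o(1))\,\frac{\pi^2(1-\gamma^2)}{8\gamma^2\varepsilon}\qquad(\varepsilon\to0). \tag{12}
$$

## 4. APPLICATION TO BOOSTING

### 4.1. The best margin over all designs

A gradient of the exponential loss involves all samples at once, so Theorem 2 does not apply to it directly.

Call $(w_k)$ a *conic iteration* if $w_0=0$ and each $w_k$ is a nonnegative combination of $F'(w_0),\dots,F'(w_{k-1})$. The coefficients may depend on the data in any way. This covers every iteration of the operators $T_{sp(h\circ f)}$ from the origin, even when the design, the level and a positive relaxation parameter change at each step. It also covers momentum methods with nonnegative coefficients.

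**Theorem 3.** *Let $1/(n+1)<\gamma^2<1$.*

1. *For all data in $\mathcal A_\gamma$ and all $\rho\in(0,1)$, there are designs $h^{(0)},\dots,h^{(n-1)}\in H_f$ such that $w_0=0$ and $w_{k+1}=T_{sp(h^{(k)}\circ f)}(w_k)$ give*
$$
\operatorname{mar}(w_n)\ge\Gamma_n(\gamma)-\frac{\log m}{\gamma\log(1/\rho)}.
$$
*The design $h^{(k)}$ is determined by $k,n,\gamma,m,\rho$ and the value and gradient of $f$ at $w_k$.*

2. *For every $\varepsilon>0$, there is a data set in $\mathcal A_\gamma$, contained in $\mathbb R^{2n+2}$, on which every conic iteration satisfies*
$$
\operatorname{mar}(w_k)\le\Gamma_n(\gamma)+\varepsilon\qquad(0\le k\le n).
$$

*Proof.* 1. Apply Theorem 1 with $U=F$ and $\alpha$ given by (7). Choose $\tau$ so that $\sum_{k<n}\eta_k=\log(1/\rho)$. Then $\|w_n\|\ge\gamma\log(1/\rho)$, and (1) gives the stated bound.

It remains to realize each step in the form (2). We have $F(w_k)\le\|w_k\|\le\sum_{j<k}\eta_j$, so
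$$
E_k:=\ell-F(w_k)\ge\eta_k\ge\eta_k\|g_k\|^2>0.
$$
The design $h_E$ has depth $E_k$ at $w_k$. The designs given by $\chi(t)=e^{\theta(\ell-t)}-1$, $\theta>0$, have depths $(1-e^{-\theta E_k})/\theta$, which fill the interval $(0,E_k)$. One of these designs therefore has the required depth $\eta_k\|g_k\|^2$.

2. We break the ties among the samples $a_0,\dots,a_n\in\mathbb R^N$ of Proposition 3. Choose unit vectors $u_0,\dots,u_n\in\mathbb R^N$ with
$$
\langle u_i,u_k\rangle=\gamma^2+(1-\gamma^2)\max(i,k)/N^2\qquad(i\ne k).
$$
Such vectors exist, because the prescribed Gram matrix is $\gamma^2\mathbf 1\mathbf 1^{T}$ plus a diagonally dominant matrix with positive diagonal. This decomposition also shows that their convex combinations have norm at least $\gamma$.

For $\sigma\in(0,1)$, put $\tilde a_k:=(\sqrt{1-\sigma}\,a_k,\sqrt\sigma\,u_k)$. These are unit vectors with maximum margin at least $\gamma$, and
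$$
\langle\tilde a_l-\tilde a_k,\tilde a_i\rangle\ge\kappa:=\sigma(1-\gamma^2)/N^2\qquad(i<k<l). \tag{13}
$$
Choose an integer $J\ge2$ with $\xi:=1/(J-1)\le\kappa/3$. The data set consists of $J^{n-k}$ copies of each $\tilde a_k$.

The gradient $F'(w_k)$ is a convex combination of the $\tilde a_l$, with weights proportional to $J^{-l}e^{-\langle\tilde a_l,w_k\rangle}$. We claim that the indices $l>k$ carry total weight at most $\xi$.

Assume the claim for all earlier steps. Then $w_k=\sum_i\beta_i\tilde a_i$ with $\beta_i\ge0$ and $\sum_{i\ge k}\beta_i\le\xi\sum_i\beta_i$. For $k=0$ this holds with $\beta=0$. By (13), for $l>k$,
$$
\langle\tilde a_l-\tilde a_k,w_k\rangle\ge\big(\kappa(1-\xi)-2\xi\big)\sum_i\beta_i\ge0 .
$$
So the weight of index $l$ is at most $J^{k-l}$. Summing over $l>k$ proves the claim.

Consequently, every nonzero iterate among $w_0,\dots,w_n$ is a positive multiple of some $w=\sum_i\beta_i\tilde a_i$ with $\beta_i\ge0$, $\sum_i\beta_i=1$ and $\beta_n\le\xi$. In particular, $\gamma\le\|w\|\le1$.

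Identify $a_i$ with $(a_i,0)$, and put $w':=\sum_{i<n}\beta_ia_i$. Then $\|\tilde a_i-a_i\|\le\sqrt{2\sigma}$ and $\|w-w'\|\le\sqrt{2\sigma}+\xi$. Also $\langle a_n,w'\rangle=\langle z_n,w'\rangle\le\Gamma_n(\gamma)\|w'\|$. It follows that
$$
M(w)\le\langle\tilde a_n,w\rangle\le\Gamma_n(\gamma)\|w\|+3\sqrt{2\sigma}+2\xi .
$$
Divide by $\|w\|\ge\gamma$, note that $\xi\le\sigma$, and take $\sigma$ small. ∎

**Remark 2.** The samples in Theorem 3-2 are real-valued, and their number, counted with multiplicity, is at least exponential in $n$. The theorem therefore limits guarantees that are independent of $m$. It is consistent with the accelerated, $m$-dependent bound of [10].

### 4.2. A single design with the optimal leading constant

The designs in Theorem 3 change at every step. We now construct one fixed design that does not use $\gamma$ or an iteration budget.

**Example 1.** Given $b\in(0,\frac12]$, let $y_*:=(1+b^2)^{-1/2}$ and
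$$
\delta(y):=\begin{cases}b&y\le0,\\ b\sqrt{1-y^2}&0\le y\le y_*,\\ 1/y_*-y&y\ge y_*.\end{cases}
$$
The function $\delta$ is continuously differentiable, and $-1\le\delta'\le0$. Define
$$
\chi_b(y):=\begin{cases}b^2y_*\exp\displaystyle\int_y^{y_*}\frac{dt}{\delta(t)}&y<y_*,\\[2mm] 1/y_*-y&y\ge y_*.\end{cases}
$$
On $[0,y_*]$, this is a constant multiple of $\exp(b^{-1}\arccos y)$.

We have $-\chi_b/\chi_b'=\delta$ and $\chi_b'<0$. For $y<y_*$, we also have $\chi_b''=\chi_b(1+\delta')/\delta^2\ge0$, and this expression tends to $0$ as $y\uparrow y_*$. Thus $\chi_b$ is twice continuously differentiable and convex. Since $\chi_b(1/y_*)=0$, the relation
$$
h_b\circ f=\chi_b\big(F/(y_*\ell)\big)
$$
defines a design $h_b\in H_f$. It is proportional to $h_E$ near the level set and takes shallower steps far from it.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let the data be separable with $\|a_i\|\le1$, let $b\in(0,\frac12]$, and let $\rho$ be small enough that $\log m\le b^2\ell$. Set $w_0=0$ and $w_{k+1}=T_{sp(h_b\circ f)}(w_k)$. Then there is a first index $n$ with $F(w_n)\ge\ell/(1+b^2)$, and*
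$$
n\le\frac{\pi\,(1+C\sqrt b)}{2b\,\gamma_*^2},\qquad \operatorname{mar}(w_n)\ge\Big(1-\frac{\pi b}4-Cb^2\Big)\gamma_* .
$$

*Proof.* Put $x_k:=w_k/(y_*\ell)$ and $U(x):=F(y_*\ell x)/(y_*\ell)$. The stopping condition becomes $U_k:=U(x_k)\ge y_*$. Until it holds, (2) shows that $(x_k)$ follows (3) with
$$
\eta_k\|g_k\|^2=\delta_k:=\delta(U_k).
$$
Let $n\ge1$ be any index such that $U_k<y_*$ for all $k<n$. We first show that, for every $\beta\ge0$,
$$
\gamma_*^2\big(\|x_n\|^2+\beta n\big)\le1+\pi B+4B^2,\qquad B:=\frac{b+\beta/b}{2-b/2}. \tag{14}
$$

*Step 1: a comparison curve.* For $\phi\in[0,\frac\pi2]$, consider the involute of a circle
$$
y(\phi):=(1+B\phi)\cos\phi-B\sin\phi,\qquad r(\phi):=(1+B\phi)\sin\phi+B\cos\phi .
$$
The function $y$ decreases from $1$ to $-B$, and
$$
r'=-y'\cot\phi,\qquad r\cot\phi-y=\frac B{\sin\phi},\qquad r^2+y^2=(1+B\phi)^2+B^2. \tag{15}
$$
Moreover,
$$
0\le\cos\phi-y=B(\sin\phi-\phi\cos\phi)\le B(1-\cos\phi).
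$$
Whenever $y\ge0$, it follows that
$$
\sin\phi\le\sqrt{1-y^2}\le\sqrt{1+B}\,\sin\phi. \tag{16}
$$

*Step 2: the weights.* For $k<n$, let $\bar U_k:=\max_{j\le k}U_j\in[0,y_*)$ and $\Delta_k:=\bar U_k-U_k\ge0$. Define $\phi_k\in(0,\frac\pi2)$ by $y(\phi_k)=\bar U_k$, and put
$$
\nu_k:=\cot\phi_k,\qquad r_k:=r(\phi_k),\qquad v_k:=\sum_{j<k}\nu_j\eta_jg_j .
$$
The weights $\nu_k$ are nondecreasing, and $\nu_j>\nu_{j-1}$ is possible only if $\Delta_j=0$. Since $\Delta_0=0$, summation by parts gives
$$
\sum_{j<k}\nu_j(\Delta_{j+1}-\Delta_j)=\nu_k\Delta_k.
$$
The first identity in (15) gives $\nu_j(\bar U_{j+1}-\bar U_j)\le r_j-r_{j+1}$. Proposition 1 therefore yields
$$
\langle g_k,v_k\rangle\le r_0-r_k-\nu_k\Delta_k,\qquad\langle g_k,x_k\rangle\le\bar U_k-\Delta_k .
$$

*Step 3: one iteration.* Let $\Psi_k:=\|v_k\|^2+\|x_k\|^2+\beta k$. Since $\eta_k\ge\delta_k$, Step 2 gives
$$
\frac{\Psi_{k+1}-\Psi_k}{\eta_k}\le2\nu_kr_0-2(\nu_kr_k-\bar U_k)+(1+\nu_k^2)(\delta_k-2\Delta_k)+\frac\beta{\delta_k}. \tag{17}
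$$
Put $\bar\delta_k:=b\,(1-\bar U_k^2)^{1/2}$. From $-1\le\delta'\le0$ we get $\bar\delta_k\le\delta_k\le\bar\delta_k+\Delta_k$. By (16), the last two terms of (17) are thus at most
$$
\frac{\bar\delta_k}{\sin^2\phi_k}+\frac\beta{\bar\delta_k}\le\frac{b(1+B/2)+\beta/b}{\sin\phi_k}=\frac{2B}{\sin\phi_k}.
$$
By (15), this equals $2(\nu_kr_k-\bar U_k)$. Hence $\Psi_{k+1}-\Psi_k\le2r_0\nu_k\eta_k$.

With $G:=\sum_{k<n}\nu_k\eta_k$, we have $\|v_n\|\ge\gamma_*G$. Therefore
$$
\|x_n\|^2+\beta n\le2r_0G-\gamma_*^2G^2\le r_0^2/\gamma_*^2 .
$$
Since $y(\phi_0)=0$, (15) gives $r_0^2\le(1+\pi B/2)^2+B^2\le1+\pi B+4B^2$. This proves (14).

*Step 4: the two bounds.* Taking any $\beta>0$ in (14) shows that the stopping index is finite. Let $n$ now denote that index. By (1) and the assumption on $\rho$,
$$
\gamma_*\|x_n\|\ge M(x_n)\ge y_*-b^2/y_*\ge1-2b^2. \tag{18}
$$
With $\beta=0$, (14) gives $\gamma_*\|x_n\|\le1+\pi b/4+O(b^2)$. Together with (18), this proves the margin bound.

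With $\beta=b^{3/2}$, we have $B=\frac12\sqrt b+O(b)$. Then (14) and (18) give
$$
\gamma_*^2b^{3/2}n\le\tfrac\pi2\sqrt b+O(b),
$$
which is the bound on $n$. ∎

**Remark 3.** For small $\varepsilon$, choose $b$ so that $\pi b/4+Cb^2=\varepsilon$. The design $h_b$ then reaches the margin $(1-\varepsilon)\gamma_*$ within
$$
\big(1+O(\sqrt\varepsilon)\big)\frac{\pi^2}{8\gamma_*^2\varepsilon}
$$
iterations. By Theorem 3-2, the count (12) is necessary for every conic iteration. Thus $h_b$ is asymptotically optimal up to the factor $1/(1-\gamma^2)$, which tends to one for small margins. We do not claim that a fixed design attains $\Gamma_n(\gamma)$ exactly for finite $n$.

## 5. CONCLUSION

We determined the best Euclidean margin that $n$ composed subgradient projections on the exponential loss can guarantee, independently of the sample size, as the target level tends to zero. The same value is the exact minimax margin of deterministic worst-sample methods in high dimension, and damped sine step sizes attain it. One fixed composition achieves the optimal leading constant $\pi^2/8$ when both the margin and the tolerance are small.
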